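\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Learning Approximately Optimal Contracts:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Approximately Optimal Contracts: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
A principal hires identical risk-averse agents one after another, and sees the outcome of their work but not their effort or their preferences. Cohen, Deligkas and Koren proved that a bandit algorithm, run on a fixed grid of contracts, comes within $\eps$ of the best monotone-smooth contract. We give a short proof of their theorem, with the same assumptions, grid, algorithm and sample bound. The original argument rounds a contract on a known reference scale and must then work out how the agent values the change. We round on the agent's own utility scale, where the required property holds by construction. Risk aversion enters through a single two-sided slope bound, so the proof also covers utilities that are neither smooth nor concave.
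\end{abstract}

\section{Introduction}

A firm that buys short tasks on an online labor market knows little about the people who perform them. It can post a schedule of wages, look at the results, and post another. How many trials does it need before its schedule is nearly the most profitable one?

This is a learning version of the \emph{principal--agent} problem~\cite{Ross,GH}. The principal commits to a wage for each outcome, and the agent responds with a hidden level of effort. Ho, Slivkins and Vaughan~\cite{HSV} treated contracts as the arms of a bandit, and showed how to compete with a given set of candidate contracts when agents are risk neutral. Cohen, Deligkas and Koren~\cite{CDK} considered risk-averse agents and competed with a continuum, the \emph{monotone-smooth} contracts. For a fixed number $k$ of outcomes, their main theorem finds an $\eps$-optimal contract in a number of rounds of order $\eps^{-(k+2)}$. Nearly all of their proof goes into showing that a certain grid contains a good contract. In this paper we replace that part by a direct argument.

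\subsection{The challenge of rounding contracts with risk-averse agents}

The principal's profit is discontinuous, since a tiny change of wages can make the agent work less. A change is safe if the agent's gain in \emph{utility} is nonnegative and nondecreasing in the outcome. For a risk-averse agent it is not enough that the gain in \emph{money} has these properties, because extra money is worth less to her where her wage is already high.

In~\cite{CDK} the increments of a contract are rounded up on the scale of a known reference utility $r$. The rounding errors are summed by telescoping. An auxiliary function, built from $r$, $r^{-1}$ and the true utility $u$, is differentiated to show that the agent's gain is monotone. An inequality of Grossman and Hart and an analysis of its equality case then show that effort does not drop. Finally, a chain of convexity estimates for $r^{-1}$ converts the errors back into money.

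Our starting point is that the algorithm never rounds anything. The grid has to be chosen without knowing $u$, but the good contract in it only has to exist, and so it may depend on $u$. We therefore prescribe the agent's gain directly:
\begin{quote}
For outcome $i$, take any grid wage that raises the agent's utility by an amount between $(i-1)\eta$ and $i\eta$.
\end{quote}
These gains are monotone because the intervals are listed in increasing order. Each wage is chosen separately, so there are no errors to accumulate. An upper bound on the slope of $u$ shows that such a wage exists, and a lower bound shows that it is cheap.

\paragraph{\bf Further related work.}
The plan of the proof, which is to round so that effort cannot fall and then to call a bandit algorithm, is that of~\cite{CDK}. Describing a contract by the utilities it delivers goes back to Grossman and Hart~\cite{GH}. That a monotone gain cannot lower effort is the standard increasing-differences argument~\cite{Topkis}; versions for contracts appear in \cite[Claim~3.2]{HSV} and in~\cite{CDK}. Absorbing rounding errors by a bonus that grows with the designer's profit is also the idea of the price-rounding trick attributed to Nisan (see \cite[Section~3.2]{CCDH}). What we add is the choice of a grid contract that depends on the unknown $u$, together with the slope bound that makes this choice possible on the grid of~\cite{CDK}.

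The closest later work is by Zhu et al.~\cite[Appendix~A]{Zhu}, who analyze a uniform grid under stochastic dominance for risk-neutral agents; we claim no novelty for linear $u$. Their main result drops stochastic dominance at the price of a larger exponent, and Ai, Simchi-Levi and Zhong~\cite{ASZ} determine the optimal regret exponent in that setting. Polynomial sample bounds are known for a constant number of actions~\cite{BCMG}, and under stochastic dominance with diminishing returns~\cite{CCDH}. All of these results assume risk neutrality. For the risk-averse theorem we know of no earlier proof besides the one in~\cite{CDK}.

\paragraph{\bf Our contributions.}
\begin{itemize}
\item We prove the main theorem of~\cite{CDK} with no auxiliary lemmas. The only result we quote is the finite-armed bandit guarantee that~\cite{CDK} quotes as well.
\item We observe that the same proof applies to kinked or non-concave utilities, and to contracts whose wages are not monotone.
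\end{itemize}

\section{Preliminaries}

We use the model of~\cite{CDK}. There are $k$ outcomes, which the principal values at $0<\pi(1)<\dots<\pi(k)=H$. A \emph{contract} is a vector $w=(w(1),\dots,w(k))$ of positive wages. The agent has an increasing concave utility $u$ for money, and we write $u(w)$ for the vector with entries $u(w(i))$.

Effort level $e\in\{1,\dots,n\}$ costs the agent $c(e)$ and produces an outcome with distribution $f_e\in\mathbb{R}^k$. Level $0$ stands for rejecting the contract and gives both parties zero, so we set $f_0=0$ and $c(0)=0$. The agent's utility and the principal's expected net profit are
\[
U(w,e)=f_e\cdot u(w)-c(e),\qquad V(w)=f_{\hat e(w)}\cdot(\pi-w),
\]
where the agent's choice $\hat e(w)$ maximizes $U(w,e)$ over $e\in\{0,\dots,n\}$.

\begin{assumption}[First-order stochastic dominance]\label{as:fosd}
For $1\le d<e\le n$, the distribution $f_e$ stochastically dominates $f_d$. That is,
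\begin{equation}\label{eq:fosd}
f_e\cdot a\ \ge\ f_d\cdot a\qquad\text{for every nondecreasing }a\in\mathbb{R}^k .
\end{equation}
\end{assumption}
If $a$ is also nonnegative, then \eqref{eq:fosd} holds for $d=0$ too.

\begin{assumption}\label{as:ties}
Ties go to higher effort: $\hat e(w)$ is the largest maximizer of $U(w,\cdot)$.
\end{assumption}

The principal knows $\pi$, but not $u$, $n$, the costs or the distributions. In each round she offers a contract to a fresh copy of the agent and observes an independent outcome.

\subsection{Multi-armed Bandit}

Offering $w$ amounts to pulling an arm with mean reward $V(w)$. For finitely many arms we have the following guarantee.

\begin{theorem}[Even-Dar, Mannor and Mansour~\cite{EMM}]\label{thm:me}
Consider $N$ arms with rewards in a known interval of length $B$, and let $0<\eps\le B$ and $0<\delta\le 1/2$. \textsc{MedianElimination}$(\eps,\delta)$ stops after $O((NB^2/\eps^2)\log(1/\delta))$ rounds. With probability at least $1-\delta$, it returns an arm whose mean is within $\eps$ of the largest mean.
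\end{theorem}

\section{Main Technical Result}

We recall the benchmark and the algorithm, and derive the main theorem from a statement about the grid. That statement is proved in Section~\ref{sec:disc}.

\subsection{Learnable Contracts}

Fix a minimum wage $0<w_0\le H$.

\begin{definition}[\cite{CDK}]
A contract $w$ is \emph{monotone-smooth} if both $w$ and $\pi-w$ are nondecreasing. The set $W$ consists of the monotone-smooth contracts with all wages in $[w_0,H]$. A contract $\hat w$ is \emph{$\eps$-optimal} if $V(\hat w)\ge V(w)-\eps$ for all $w\in W$.
\end{definition}

\subsection{Algorithm}

The principal is given a reference utility that is at least as risk averse as the agent's.

\begin{assumption}[Bounded risk aversion]\label{as:bra}
The function $u$ is twice continuously differentiable, and $u''/u'\ge r''/r'$ on $(0,\infty)$ for a known increasing, concave, twice differentiable function $r$. The inequality says that $u'/r'$ is nondecreasing.
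\end{assumption}

Put
\[
\rho=r'(2H),\qquad \Delta=r(2H)-r(w_0),\qquad R=\Delta/\rho .
\]
Since $r$ is concave, $R\ge 2H-w_0\ge H$. For $\eta>0$, define the grid wages and the grid contracts by
\begin{align*}
G&=\{x\in[w_0,2H] : r(x)-r(w_0)\text{ is an integer multiple of }\eta\},\\
W_\eta&=\{w\in G^k : w\text{ is nondecreasing}\}.
\end{align*}
These are exactly the $\eta$-coarse, $2H$-bounded contracts of~\cite{CDK}. The algorithm runs \textsc{MedianElimination} with $W_\eta$ as its set of arms.

\begin{theorem}\label{thm:disc}
Under Assumptions~\ref{as:fosd}--\ref{as:bra}, let $0<\eta\le\rho H/k$. For every $w\in W$ there is $w'\in W_\eta$ with $V(w')\ge V(w)-k\eta/\rho$.
\end{theorem}

The main theorem follows at once.

\begin{theorem}[Main theorem of~\cite{CDK}]\label{thm:main}
Under Assumptions~\ref{as:fosd}--\ref{as:bra}, let $0<\eps\le 2H$, $0<\delta\le1/2$ and $\eta=\eps\rho/(2k)$. With probability at least $1-\delta$, \textsc{MedianElimination}$(\eps/2,\delta)$ on $W_\eta$ returns an $\eps$-optimal contract. The number of rounds is $O((2kR/\eps)^{k+2}\log(1/\delta))$. When $r$ is scaled so that $r'(2H)=1/(2H)$, this reads
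\begin{equation}\label{eq:bound}
O\left(\left(\frac{4kH\,(r(2H)-r(w_0))}{\eps}\right)^{k+2}\log(1/\delta)\right).
\end{equation}
\end{theorem}

\begin{proof}
Passing from $W$ to $W_\eta$ loses at most $k\eta/\rho=\eps/2$ by Theorem~\ref{thm:disc}. With probability at least $1-\delta$, the bandit algorithm loses at most another $\eps/2$. Since $\Delta/\eta=2kR/\eps\ge k$, the number of arms is at most
\[
|G|^k\le(1+\Delta/\eta)^k\le(1+1/k)^k(\Delta/\eta)^k\le 3\,(2kR/\eps)^k .
\]
Rewards lie in $[-2H,H]$, an interval of length at most $3R$, so Theorem~\ref{thm:me} gives the number of rounds. \qed
\end{proof}

\begin{remark}
The bound \eqref{eq:bound} is printed in~\cite{CDK} without a scale for $r$, but one has to be fixed. Replacing $r$ by $\lambda r$, for $\lambda>0$, changes neither Assumption~\ref{as:bra}, nor $R$, nor the algorithm, yet it multiplies \eqref{eq:bound} by $\lambda^{k+2}$. Our scaling thus loses no generality. It is the one satisfied by $r=\log$, the case treated in the first version of~\cite{CDK}.

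The range $\eps\le 2H$ is also implicit in~\cite{CDK}, whose proof needs $\eta<\rho H/k$. For larger $\eps$ there is nothing to learn. The grid contract $(w_0,\dots,w_0)$ earns at least $-w_0$ and no contract in $W$ earns more than $H-w_0$, so it is already $\eps/2$-optimal.
\end{remark}

\subsection{Discretization of the Contract Space}\label{sec:disc}

\begin{proof}[of Theorem~\ref{thm:disc}]
Let $w\in W$ and $e=\hat e(w)$. If the agent rejects $w$, she also rejects the lower wages $(w_0,\dots,w_0)\in W_\eta$, and both contracts earn zero. So assume $e\ge1$.

Multiplying $u$ and $c$ by the same positive number changes none of the agent's choices, so we may assume $u'(2H)=r'(2H)=\rho$. To the left of $2H$ we then have $u'\ge\rho$ by concavity, and $u'/r'\le1$ by Assumption~\ref{as:bra}. Hence
\begin{equation}\label{eq:slope}
\rho\,(y-x)\ \le\ u(y)-u(x)\ \le\ r(y)-r(x)\qquad\text{for } w_0\le x\le y\le 2H .
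\end{equation}

\smallskip\noindent\emph{Rounding.}
Fix an outcome $i$ and raise its wage continuously from $w(i)\le H$ to $2H$. By the left half of \eqref{eq:slope}, the agent's gain in utility grows from $0$ to at least $\rho H\ge k\eta$. While the gain goes from $(i-1)\eta$ to $i\eta$, the value of $r$ grows by at least $\eta$, by the right half of \eqref{eq:slope}. This closed range of wages therefore contains a point of $G$; call it $w'(i)$. The vector of gains $g=u(w')-u(w)$ satisfies
\[
0\le g(1)\le\eta\le g(2)\le 2\eta\le\dots\le g(k)\le k\eta .
\]
In particular $u(w')=u(w)+g$ is nondecreasing, so $w'\in W_\eta$. By \eqref{eq:slope} again, $w'(i)\le w(i)+k\eta/\rho$ for every $i$.

\smallskip\noindent\emph{Effort.}
For every level $0\le d<e$,
\[
U(w',e)-U(w',d)=\bigl[U(w,e)-U(w,d)\bigr]+(f_e-f_d)\cdot g\ \ge\ 0 .
\]
The first term is nonnegative because $e$ is optimal under $w$, and the second by \eqref{eq:fosd}, because $g$ is nonnegative and nondecreasing. By Assumption~\ref{as:ties}, the level $e'=\hat e(w')$ is at least $e$.

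\smallskip\noindent\emph{Profit.}
As $\pi-w$ is nondecreasing and $e'\ge e\ge1$, inequality \eqref{eq:fosd} gives
\[
V(w')\ \ge\ f_{e'}\cdot(\pi-w)-\frac{k\eta}{\rho}\ \ge\ f_{e}\cdot(\pi-w)-\frac{k\eta}{\rho}\ =\ V(w)-\frac{k\eta}{\rho},
\]
which is the claim. \qed
\end{proof}

\section{Applications}

The proof uses less than the theorem assumes. This yields two extensions with no further argument.

\paragraph{\bf Kinked and non-concave utilities.}
Concavity and Assumption~\ref{as:bra} served only to obtain \eqref{eq:slope} and $R\ge H$, and the latter follows from \eqref{eq:slope}. So Theorem~\ref{thm:disc} and the bound $O((2kR/\eps)^{k+2}\log(1/\delta))$ hold for any continuous $r$ and any number $\rho>0$ for which some positive multiple of $u$ satisfies \eqref{eq:slope}.

For example, suppose that all difference quotients of $u$ on $[w_0,2H]$ lie in $[a,La]$, where $L$ is known and $a>0$ need not be. This allows a loss-averse agent whose utility has a kink at an unknown wage. Then $u/a$ satisfies \eqref{eq:slope} with $\rho=1$ and $r(x)=Lx$. The uniform grid with spacing $\eps/(2kL)$ therefore yields an $\eps$-optimal contract, with probability at least $1-\delta$, in $O((4kLH/\eps)^{k+2}\log(1/\delta))$ rounds.

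\paragraph{\bf Non-monotone wages.}
Monotonicity of $w$ was used only to show that $w'$ is monotone, and our count of arms already included all of $G^k$. If the algorithm is run on $G^k$, it thus competes with every $w\in[w_0,H]^k$ for which $\pi-w$ is nondecreasing, within the same bound on the number of rounds. For risk-neutral agents, this is the monotonicity condition of \cite[Appendix~A]{Zhu}.

\section{Conclusions}

We proved the learning theorem of Cohen, Deligkas and Koren by choosing the agent's gains first and finding grid wages for them afterwards. Bounded risk aversion has one role in this proof: it makes a grid that is fine for $r$ fine for $u$ as well.

Our rounded contract depends on $u$, while the one in~\cite{CDK} does not. This costs nothing in the theorem, whose agents are identical. For a population with several utility functions, however, our argument does not produce one contract that suits all of them. It would be interesting to know whether \eqref{eq:slope} alone gives the same sample bound there.

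\begin{thebibliography}{10}

\bibitem{ASZ}
Ai, R., Simchi-Levi, D., Zhong, H.: Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353 (2026)

\bibitem{BCMG}
Bacchiocchi, F., Castiglioni, M., Marchesi, A., Gatti, N.: Learning optimal contracts: How to exploit small action spaces. In: ICLR (2024)

\bibitem{CCDH}
Chen, Y., Chen, Z., Deng, X., Huang, Z.: Are bounded contracts learnable and approximately optimal? arXiv:2402.14486 (2024)

\bibitem{CDK}
Cohen, A., Deligkas, A., Koren, M.: Learning approximately optimal contracts. arXiv:1811.06736 (first version 2018; we follow the revised version). Journal version: Theoretical Computer Science \textbf{980}, 114219 (2023)

\bibitem{EMM}
Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. Journal of Machine Learning Research \textbf{7}, 1079--1105 (2006)

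\bibitem{GH}
Grossman, S.J., Hart, O.D.: An analysis of the principal-agent problem. Econometrica \textbf{51}(1), 7--45 (1983)

\bibitem{HSV}
Ho, C.J., Slivkins, A., Vaughan, J.W.: Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. Journal of Artificial Intelligence Research \textbf{55}, 317--359 (2016). Numbering as in arXiv:1405.2875

\bibitem{Ross}
Ross, S.A.: The economic theory of agency: The principal's problem. American Economic Review \textbf{63}(2), 134--139 (1973)

\bibitem{Topkis}
Topkis, D.M.: Minimizing a submodular function on a lattice. Operations Research \textbf{26}(2), 305--321 (1978)

\bibitem{Zhu}
Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., Jordan, M.I.: The sample complexity of online contract design. arXiv:2211.05732 (2022, revised 2023)

\end{thebibliography}
\end{document}
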